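# Universality of Learned Cutting Planes: Cut Policies and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to learn cutting planes for integer programming is to learn one list of multiplier vectors and apply it to every instance. Earlier work bounds the number of samples needed to find a near-best list. It leaves open how good the best list is.

We prove that fixed lists of Gomory mixed-integer (GMI) cuts are universal. Every policy that is computed by a circuit of size $S$ and outputs split cuts is reproduced exactly by one list of $\mathrm{poly}(S)$ GMI cuts. This holds when only the right-hand side varies, and for arbitrary instances once a single redundant row is added. For binary programs, a fixed list of root cuts also replaces the entire search tree of any efficient branch-and-cut policy. Learning a fixed list is therefore enough to compete with all such policies.

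Universality fails for Chvátal–Gomory cuts. On graph coloring programs that polynomially many fixed GMI cuts solve at the root, exponentially many fixed Chvátal–Gomory cuts are needed to avoid an exponential tree. Finally, we show that two sequential GMI cuts with real multipliers already have exponential pseudo-dimension.

## 1 Introduction

Integer programs (IPs) often arrive in streams: a power grid or a delivery network gives rise to the same model each day with new data. Solvers handle each instance by *branch-and-cut* (B&C), which tightens the linear programming (LP) relaxation with cutting planes and then searches a tree of subproblems. Good cuts can shrink this tree exponentially, so it is natural to learn them from past instances.

Balcan, Prasad, Sandholm, and Vitercik [1] gave this idea a statistical foundation. They studied three models:

1. The learner picks a *fixed list* of multiplier vectors. Each vector combines the current constraints into a new cut, and the same list is used on every instance.
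2. The learner picks a *cut policy*, which examines the instance before choosing cuts.
3. The learner picks a *tree-search policy*, which also selects nodes and branching variables.

Their bounds, and the many that followed, show that training finds a nearly optimal member of the chosen class. They do not compare the classes. The first model looks far weaker than the others, since its multipliers are chosen before the instance is seen. This is a main reason why later work turned to scoring rules and neural networks.

We show that the first model is indeed exponentially weaker for the Chvátal–Gomory (CG) cuts studied in [1]. For GMI cuts, which [1] proposed as a next case to study, it is as expressive as the other two up to a polynomial factor.

### 1.1 Summary of main contributions and overview of techniques

Our first contribution is the universality theorem (Theorem 3.4). Take any policy that runs in polynomial time and outputs split cuts. It may solve LPs, evaluate neural networks, or run combinatorial algorithms. We construct one polynomially long list of GMI multipliers that yields exactly the same LP relaxation on every instance. All numbers have polynomial bit length, and every cut has a right-hand-side fractional part in $[1/4,3/4]$.

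The key observation is that a GMI cut scales some of its input rows by a factor that depends on the right-hand side. We use this factor as a switch. With it, the list can read the instance, evaluate a Boolean circuit, and combine rows with the weights that the circuit computes. A normal form for split cuts and a rounding step make the simulation exact.

Our second contribution extends this to tree search (Theorem 4.1). For binary programs, one list of root cuts closes the whole integrality gap on every instance that a given efficient B&C policy solves.

Our third contribution shows that the hypotheses are needed (Theorem 5.2). The table compares fixed lists with policies. A *tag* is one redundant row whose right-hand side encodes the instance. "Exponential" means $2^{L^{\Omega(1)}}$ for instances of $L$ bits.

| Data that vary | CG lists | GMI lists |
|---|---|---|
| Right-hand side only | exponentially weaker | universal |
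| Constraint matrix, no tag | exponentially weaker | exponentially weaker |
| All data, with a tag | exponentially weaker | universal |

Finally, we study multipliers of unlimited precision. A short list can then match the best cuts for every instance, however hard they are to compute (Theorem 6.1). However, uniform convergence requires exponentially many samples even for two cuts (Theorem 6.2).

### 1.2 Related work

**Guarantees for learning to cut.** The bounds of [1] were sharpened for path-wise scoring rules [2] and extended to neural policies [10, 12], which are also studied empirically [26]. Khalife and Lodi [20] prove sample complexity lower bounds. Cheng and Basu [11] study obstacles to learning B&C policies, and Sharma [23] studies the computational hardness of configuration.

Balcan et al. [3] prove polynomial sample complexity bounds for GMI cuts written over equality systems in integer variables. Our Theorem 6.2 concerns the mixed form of the cut, which has continuous slacks. Such slacks arise as soon as one GMI cut is derived from another.

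**Reusing cuts across instances.** For a fixed matrix, finitely many CG derivations serve all right-hand sides [7, 27]. Becu, Dey, Qiu, and Xavier [5] prove a finiteness result for the GMI closure and reuse multipliers from past instances in practice. Chételat and Lodi [9] treat rounds of GMI cuts as a trainable network. To our knowledge, no polynomial simulation of instance-dependent cuts by fixed multipliers was known.

**Techniques we borrow.** The equivalence of split cuts and GMI cuts on a single instance is due to Nemhauser and Wolsey [21]. Our normal form resembles the reduction of CG proofs to division by two [8]. Converting a binary search tree into cuts goes back to Dash [14]; see also [4]. Pudlák [22] connected CG proofs to monotone real circuits. Lemma 5.1 is a variant of the known clique lower bound for such circuits, proved by bottleneck counting [17, 19, 25]. Storing a table in one real weight is a standard device for neural networks [24].

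## 2 Problem formulation

### 2.1 Cuts, lists, and policies

We consider IPs $\max\{c^Tx: Ax\le b,\ x\in\mathbb Z^n\}$ with integer data and $m$ constraints. We identify an inequality $\alpha^Tx\le\beta$ with its slack $r(x)=\beta-\alpha^Tx$, which we call a *row*. A row is *integral* if $\alpha$ and $\beta$ are integral, and *constant* if $\alpha=0$. We write $\|r\|$ for the largest absolute value among its $n+1$ coefficients.

Every system contains the *standard rows* $\mathbf 1$, $x_j$, and $\tau-x_j$. These express $0\le1$ and $0\le x_j\le\tau$ for a fixed integer $\tau\ge1$.

A row is *implied* by a system if it is nonnegative on the system's polytope. By Farkas' lemma, an implied row is a nonnegative combination of the system's rows. Because of the standard rows, this also holds when the polytope is empty. For rational data, the weights can be found in polynomial time.

**Cuts.** Given rows $r_i$ and real multipliers $u_i$, write $\sum_iu_ir_i=\beta-\alpha^Tx$. For $u\ge0$, the *CG cut* is the row $\lfloor\beta\rfloor-\lfloor\alpha\rfloor^Tx$.

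For arbitrary $u$, let $f_0$ and $f_j$ be the fractional parts of $\beta$ and $\alpha_j$, and let $\lambda=f_0/(1-f_0)$. The *GMI cut* is the row

$$
\sum_{j=1}^n\min\{f_j,\lambda(1-f_j)\}\,x_j+\sum_{u_i>0}u_ir_i+\lambda\sum_{u_i<0}|u_i|\,r_i-f_0. \tag{1}
$$

This is Gomory's cut [16] with the slacks treated as continuous variables, scaled as in [3]. If $f_0=0$, we append the zero row instead. None of our constructions uses that case. A cut is *balanced* if $f_0\in[1/4,3/4]$. If $u\ge0$, $f_0>0$, and every $f_j\le f_0$, then (1) equals the CG cut.

An integral row $g$ is a *split cut* for a polytope $P$ if, for some integral row $z$, it is nonnegative on both $P\cap\{z\le0\}$ and $P\cap\{z\ge1\}$. Up to scaling, split cuts include all rational CG, GMI, mixed-integer rounding, and lift-and-project cuts.

**Lists.** A *list* of $W$ cuts is a sequence of multiplier vectors $u^1\in\mathbb R^m,\dots,u^W\in\mathbb R^{m+W-1}$. The vectors are applied in order, and each appends one row to the system. They do not depend on the instance.

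**Families.** A *family* is a set of IPs with common $m,n,\tau$, each encoded by $L\ge m$ bits. Our positive results cover two kinds:

- In a *right-hand-side family*, $A$ and $c$ are fixed.
- In a *tagged family*, all data may vary. The last row is a constant row whose binary digits encode the rest of the instance.

Any family can be tagged without changing its polytopes.

**Policies.** A *policy of size* $S\ge L$ is a Boolean circuit with $S$ gates, counting inputs and outputs. It maps each instance in the family to pairs of integral rows $(g_1,z_1),\dots,(g_W,z_W)$. We require $g_k$ to be a split cut for $P_{k-1}$ with respect to $z_k$. Here $P_0$ is the LP relaxation and $P_k=P_{k-1}\cap\{g_k\ge0\}$.

Shorter sequences are padded with zero rows. Any polynomial-time procedure for generating and selecting split cuts gives policies of polynomial size.

### 2.2 Learning theory background

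Instances are drawn from an unknown distribution on the family. A *cost* is a function of the objective and the final polytope, with values in $[0,\kappa]$. The main example is the B&C tree size, capped at $\kappa$, for a solver whose decisions are unaffected by redundant rows.

For a finite class $\mathcal L$ of lists, Hoeffding's inequality shows that
$$
O\!\left(\frac{\kappa^2}{\varepsilon^2}\left(\log|\mathcal L|+\log\frac1\delta\right)\right)
$$
samples suffice to estimate all expected costs within $\varepsilon$, with probability $1-\delta$. For infinite classes, the role of $\log|\mathcal L|$ is played by the *pseudo-dimension*. This is the largest number of instances, each with its own threshold, on which the class realizes every pattern of costs above and below the thresholds.

## 3 Simulating cut policies

Throughout Sections 3 and 4, the family is a right-hand-side family or a tagged family. We first show how to compute with fixed GMI cuts. We then put policies in a normal form and combine the two. Set
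$$\eta=\frac1{4(n\tau+1)}.$$

### 3.1 Computing with cuts

**Lemma 3.1.** *Each operation below can be performed by balanced GMI cuts whose multipliers do not depend on the coefficients of the rows involved.*

- **(a) Rounding.** *Fix $u\ge0$. If $\|\sum_iu_ir_i-R\|\le\eta$ for an integral row $R$, one cut appends $R$.*
- **(b) Splitting.** *Fix an integer $D\ge1$. Given rows $H+Dz$ and $H+D(1-z)$, with $H$ and $z$ integral, two cuts append $H/D$ and $H$.*
- **(c) Switching.** *Given an integral row $r$ and a constant row $p\in\{0,1\}$, one cut appends $3^pr$.*
- **(d) Parity.** *Fix an integer $M\ge1$. Given an integral constant row $v\in[0,M/2]$, three cuts append $\lfloor v/2\rfloor$, a positive constant, and $1-(v\bmod2)$.*

*Proof.* (a) Start from $u$. Add $\eta$ to the multiplier of each row $\tau-x_j$, and add $1/2$ to that of $\mathbf 1$. Write the resulting combination as $\beta-\alpha^Tx$, and write $R=\beta^*-(\alpha^*)^Tx$. Then
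$$\alpha_j-\alpha_j^*\in[0,2\eta]\subseteq[0,1/4],\qquad \beta-\beta^*\in[1/2,3/4].$$
So the cut is balanced and equals the CG cut, which is $R$.

In particular, (a) can copy integral rows. We may therefore assume below that the rows receiving multipliers are distinct rows of the system.

(b) Use multipliers $-1/(2D)$ and $1/(2D)$. The combination is $1/2-z$, so $f_j=0$, $f_0=1/2$, and $\lambda=1$. The cut is $(2H+D)/(2D)-1/2=H/D$. Now apply (a) with multiplier $D$.

(c) Use multiplier $-1$ on $r$, $1/4$ on $p$, and $1/2$ on $\mathbf 1$. Then $f_j=0$, $f_0=1/2+p/4$, and $\lambda=3^p$. The terms with positive multipliers cancel $-f_0$ in (1), leaving $\lambda r$.

(d) Multipliers $1/2$ on $v$ and $1/4$ on $\mathbf 1$ give $\lfloor v/2\rfloor$, with $f_0\in\{1/4,3/4\}$.

Next use $1/2$ on $v$ and $-(M+1/4)$ on $\mathbf 1$. The cut is the positive constant
$$
y=\begin{cases}3M+v/2 & \text{if $v$ is even } (f_0=3/4,\ \lambda=3),\\ M/3+v/2-1/6&\text{if $v$ is odd } (f_0=1/4,\ \lambda=1/3).\end{cases}
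$$

Finally use $1/(2M)$ on $y$ and $1/8$ on $\mathbf 1$. The combination lies in $[13/8,7/4]$ if $v$ is even and in $[7/24,5/12]$ if $v$ is odd. The cut is balanced and equals the floor of this number. ∎

Part (d) is not monotone in $v$, so it has no counterpart for CG cuts. It supplies negation.

**Lemma 3.2.** *For every Boolean circuit of size $S$ that takes the instance as input, a list of $\mathrm{poly}(S,L)$ balanced GMI cuts appends the value of each gate as a constant row. Every appended row is a nonnegative constant.*

*Proof.* In a tagged family, the tag is a constant row that determines the instance. In a right-hand-side family, use Lemma 3.1(a) to append, for each original row $r_i$, the row
$$
r_i+\sum_{j:A_{ij}>0}A_{ij}x_j+\sum_{j:A_{ij}<0}|A_{ij}|(\tau-x_j)+2^L\cdot\mathbf 1 .
$$
This is a nonnegative constant equal to $b_i$ plus a known offset.

Repeated use of Lemma 3.1(d) yields the negated binary digits of these constants. A circuit of size $\mathrm{poly}(L)$ recovers the instance from those digits.

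For bits $p$ and $p'$, part (d) computes $\neg p$. Parts (a) and (d) compute $p\wedge p'=\lfloor(p+p')/2\rfloor$. Hence any circuit can be evaluated gate by gate. ∎

### 3.2 A normal form for policies

A *plan* with scale $D$ assigns to each instance a sequence of integral rows $R_1,\dots,R_T$, beginning with the $m$ original rows. Each later position $t$ has one of two types:

- In a *rounding step*, $\|\sum_{i<t}w_{ti}R_i-R_t\|\le\eta/2$ for some rational weights $w_{ti}\ge0$.
- In a *splitting step*, $R_{t-2}=R_t+Dz$ and $R_{t-1}=R_t+D(1-z)$ for some integral row $z$.

The integers $D$ and $T$ and the types are the same for all instances. The rows and weights may vary.

**Lemma 3.3.** *Every policy of size $S$ has a plan whose rows define $P_W$ on each instance. Both $T$ and $\log D$ are $\mathrm{poly}(S)$. The rows and weights are computable in polynomial time from the instance and the policy's output.*

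*Proof sketch.* A split cut $g$ satisfies $g\ge\varphi(z)$ for a convex function $\varphi$ that has two affine pieces and vanishes at $0$ and $1$. We start with the chord of $\varphi$ over a tiny dyadic interval around its breakpoint, and double the interval until it is $[0,1]$. Each doubling removes a corner at the exact midpoint of a split, which is what a splitting step does. Rounding steps absorb the instance-dependent scale. The full proof is in Appendix A.

### 3.3 The universality theorem

**Theorem 3.4.** *For every policy of size $S$ on a right-hand-side or tagged family, there is a list of $\mathrm{poly}(S)$ GMI cuts such that, on every instance in the family:*

1. *the list and the policy produce the same polytope;*
2. *every cut is balanced;*
3. *all multipliers and rows have $\mathrm{poly}(S)$ bits.*

*The list is computable in polynomial time from the policy and the family's fixed data.*

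*Proof.* Take the plan from Lemma 3.3. Choose $\ell=\mathrm{poly}(S)$, with $\ell\ge2$, so that $T$, $1/\eta$, all $\|R_t\|$, and all $w_{ti}$ are below $2^\ell$ on every instance.

A circuit of size $\mathrm{poly}(S)$ computes the binary digits of each weight in the positions $2^k$ with $-4\ell\le k<\ell$. By Lemma 3.2, we can append all these digits as constant rows.

We now append $R_{m+1},\dots,R_T$ in order. A splitting step is Lemma 3.1(b). For a rounding step $t$, let $p_{ik}$ be the digit of $2^k$ in $w_{ti}$. Applying Lemma 3.1(c) $5\ell$ times appends
$$E_{ik}=3^{5\ell p_{ik}}R_i .$$
Consider the combination
$$
Q=\sum_{i<t}\ \sum_{k=-4\ell}^{\ell-1}2^k3^{-5\ell}E_{ik},
$$
whose multipliers do not depend on the instance. Its total weight on $R_i$ differs from $w_{ti}$ by at most $2^{-4\ell}+2^\ell3^{-5\ell}\le2^{1-4\ell}$. Therefore
$$
\|Q-R_t\|\le2^{2\ell}\cdot2^{1-4\ell}+\eta/2\le\eta ,
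$$
and Lemma 3.1(a) appends $R_t$ exactly.

Every appended row is a nonnegative constant or a positive multiple of a plan row, and every plan row is appended. This proves (1). Claims (2) and (3), and the bounds on length and construction time, follow from the explicit multipliers in Lemma 3.1. ∎

Conversely, a list satisfying (3) is itself a policy of polynomial size, because a circuit can evaluate formula (1). The two models are thus polynomially equivalent. This gives a learning guarantee whose benchmark is the best policy of any architecture.

**Corollary 3.5.** *There is a polynomial $B$ with the following property. Draw*
$$N=O\!\left(\frac{\kappa^2}{\varepsilon^2}\left(B(S)+\log\frac1\delta\right)\right)$$
*instances, and choose a GMI list of least average cost among those described by at most $B(S)$ bits. With probability $1-\delta$, its expected cost exceeds that of the best policy of size $S$ by at most $\varepsilon$.*

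*Proof.* The class has at most $2^{B(S)+1}$ members. By Theorem 3.4, one of them has the same cost as the best policy on every instance. Apply the bound of Section 2.2 with accuracy $\varepsilon/2$. ∎

The theorem also turns known cutting-plane algorithms into fixed lists.

**Corollary 3.6.**

1. *For a vertex set $V$, consider the matching program with constraints $\sum_{e\ni v}x_e\le1$ and $x_e\le b_e$, where $b$ is the edge indicator vector of a graph. One list of $\mathrm{poly}(|V|)$ GMI cuts makes the LP maximum of $\sum_ex_e$ equal the matching number, for every graph on $V$.*
2. *Fix $n$. For every right-hand-side family with $n$ variables, one list of $\mathrm{poly}(L)$ GMI cuts produces the integer hull of every instance.*

*Proof.* For (1), Edmonds' algorithm [15] finds a Tutte–Berge set in polynomial time. The odd-set inequalities of the remaining odd components are CG cuts, and they bring the LP value down to the matching number.

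For (2), Bhardwaj and Narayanan [6, Theorem 1.4] show that, in fixed dimension, a sequence of split cuts ending exactly at the integer hull can be constructed in polynomial time and has polynomial encoding length.

Apply Theorem 3.4 to these two policies. ∎

## 4 Simulating tree search

We now let the policy branch. Assume $\tau=1$. A *tree-search policy of size* $S$ is a circuit of size $S$ that either gives up or outputs a completed B&C tree, together with the optimal value $\mathrm{OPT}$ if the IP is feasible. In a completed tree:

- each internal node branches on a variable;
- each node carries a sequence of split cuts for its own relaxation, given with their rows $z$;
- the final relaxation at each leaf is empty or, if the IP is feasible, has value at most $\mathrm{OPT}$.

This covers arbitrary efficiently computable rules for node, variable, and cut selection, run under a time limit.

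**Theorem 4.1.** *For every tree-search policy of size $S$, there is a list of $\mathrm{poly}(S)$ balanced GMI cuts, of polynomial bit length, with the following property. On every instance that the policy completes, the root relaxation after the list has value $\mathrm{OPT}$, or is empty if the IP is infeasible.*

*Proof.* By Theorem 3.4, it suffices to convert a completed tree into root split cuts in polynomial time. We follow the lifting idea of [14] and keep track of bit lengths.

Let $h=\mathrm{OPT}-c^Tx$, or $h=-\mathbf 1$ if the IP is infeasible. Regard $h$ as one last cut at each leaf, with $z=0$. For a node $\nu$, define
$$
\Delta_\nu=\sum_{j\text{ fixed to }0\text{ at }\nu}x_j+\sum_{j\text{ fixed to }1\text{ at }\nu}(1-x_j).
$$
Number the cuts $(g_1,z_1),\dots,(g_T,z_T)$ consistently with their order along each root-to-leaf path. Let $\nu_k$ be the node carrying $g_k$.

On the side $z_k\le0$, Farkas' lemma gives
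$$
g_k=Q+\sum_iw_ig_i-w_0\Delta_{\nu_k}.
$$
Here $Q$ is a nonnegative combination of the original rows and $-z_k$. The sum is over earlier cuts on the path to $\nu_k$, and $w\ge0$. The side $z_k\ge1$ is analogous. All these systems have $\mathrm{poly}(S)$ bits, so we may assume $w_0+\sum_iw_i\le\Omega$ for one integer $\Omega=2^{\mathrm{poly}(S)}$.

Append the rows $g_k+\Omega^k\Delta_{\nu_k}$ at the root, in order. We check that each is a split cut with respect to $z_k$. Along a path, $0\le\Delta_{\nu_i}\le\Delta_{\nu_k}$ on the unit cube. The earlier appended rows therefore give $g_i\ge-\Omega^{k-1}\Delta_{\nu_k}$. By the identity above, $g_k\ge-\Omega^k\Delta_{\nu_k}$ on both sides of the split.

Let $M=\Omega^T$. The row $h+M\Delta_\nu$ is now implied for every leaf $\nu$. Suppose $\nu$ branches on $x_j$ and the corresponding rows of its two children are implied. These rows are
$$h+M\Delta_\nu+Mx_j\qquad\text{and}\qquad h+M\Delta_\nu+M(1-x_j).$$
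Hence $h+M\Delta_\nu$ is a split cut with respect to $x_j$, and we append it. Working up the tree, we obtain $h$ at the root. All rows have $\mathrm{poly}(S)$ bits. ∎

Now take the cost to be $1$ if the root gap remains open and $0$ otherwise. Suppose some tree-search policy of size $S$ completes a fraction $\theta$ of the distribution. As in Corollary 3.5, a list learned from $(\mathrm{poly}(S)+O(\log(1/\delta)))/\varepsilon^2$ samples then closes the root gap on a fraction at least $\theta-\varepsilon$, with probability $1-\delta$.

## 5 Limits of fixed lists

We next show that CG cuts are not universal, and that GMI cuts need the tag when $A$ varies.

Fix an integer $s\ge1$. Let $q=16s^2$, and let $V$ be a set of $6s^2(2q+1)$ vertices. For a graph $G$ on $V$ with edge indicators $G_{uv}$, the *coloring program* has objective $0$, binary variables $x_{vi}$ for $v\in V$ and $i\in[2q]$, and constraints
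$$
\sum_ix_{vi}\ge1\quad(v\in V),\qquad x_{ui}+x_{vi}\le2-G_{uv}\quad(u\ne v,\ i\in[2q]). \tag{2}
$$
These programs form a right-hand-side family. In the *matrix form* of the program, we add binary variables $t_{uv}$ and replace the second group of constraints by
$$
x_{ui}+x_{vi}+G_{uv}t_{uv}\le2,\qquad t_{uv}\ge1. \tag{3}
$$
Both forms have $m=\mathrm{poly}(s)$ rows.

Our distribution takes $G$ to be the clique on a uniformly random set $K$ of $2q+1$ vertices. All these instances are infeasible. For a map $\chi:V\to[q]$, let $G_\chi$ be the graph joining all pairs with different values of $\chi$.

A *monotone real circuit* has edge indicators and constants as inputs. Each gate applies a nondecreasing real function to at most two earlier values.

**Lemma 5.1.** *Fix a monotone real circuit with $\Gamma$ gates. With probability at least $1-2\Gamma2^{-s}$ over $K$, every gate $\psi$ satisfies $\psi(K)\le\max_\chi\psi(G_\chi)$.*

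*Proof sketch.* We pass through the gates in order, discarding at most a $2^{-s}$ fraction of the cliques and colorings at each gate. For those that remain, $\psi(K)>\psi(G_\chi)$ forces $\chi$ to repeat a color within a small subset of $K$ that does not depend on $\chi$. Most colorings do not repeat a color there. The full proof is in Appendix B.

**Theorem 5.2.** *Under this distribution, the following hold.*

1. *In both forms, a policy of size $\mathrm{poly}(s)$ always empties the root relaxation with $O(q^3)$ CG cuts. In form (2), so does one list of $\mathrm{poly}(s)$ GMI cuts.*
2. *Fix any list of $W$ CG cuts for form (2), or any list of $W$ CG or GMI cuts for form (3). The multipliers may have unlimited precision. With probability at least $1-2(m+W)^22^{-s}$, every variable-branching tree that proves infeasibility after these cuts has at least $2^q$ leaves.*

*Proof.* For (1), we use the derivation of clique inequalities from [13]. Order $K$ as $v_1,\dots,v_{2q+1}$ and fix a color $i$. To derive $\sum_{j=a}^{a'}x_{v_ji}\le1$, add half of each of the corresponding inequalities for $[a,a'-1]$, for $[a+1,a']$, and for $\{a,a'\}$. Then round $3/2$ down.

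The resulting $2q$ clique inequalities contradict the $2q+1$ covering constraints on $K$. Theorem 3.4 turns this policy into a list for form (2).

For (2), we exhibit fractional points that force a large tree and survive the cuts.

*Test points.* Let $\rho$ be an injective map from a set $U\subseteq V$ to $[2q]$, with $|U|\le q$. Define $x^\rho$ by giving each $v\in U$ the color $\rho(v)$ and spreading every other vertex uniformly over the unused colors. In form (3), also set every $t_{uv}=1$. These points satisfy the original constraints for every graph.

If $G$ has a proper coloring $\chi:V\to[q]$, then $x^\rho$ lies in the integer hull for $G$. Indeed, it is the average of the colorings that use $\rho$ on $U$ and $\sigma\circ\chi$ elsewhere, over all injections $\sigma$ of $[q]$ into the unused colors.

*Test points force a large tree.* Suppose that all test points survive the cuts. Say that $\rho$ *decides* $x_{vi}$ if $v\in U$ or $i\in\rho(U)$, and that it decides every $t_{uv}$. A decided variable has the same binary value in all extensions of $\rho$. Say that $\rho$ *reaches* a node if it decides every variable branched on along the path to that node, consistently with the path.

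We claim that a node reached by $\rho$ has at least $2^{q-|U|}$ leaves below it. We use induction on the size of its subtree. The node is not a leaf, because $x^\rho$ is feasible there. The claim is trivial if $|U|=q$, so assume $|U|<q$.

If the branching variable is decided, then $\rho$ reaches one child. Otherwise the variable is some $x_{vi}$. Extending $\rho$ by $v\mapsto i$ reaches one child, and extending it by $v\mapsto i'$ for another unused color $i'$ reaches the other. This proves the claim. The empty map reaches the root, so the tree has at least $2^q$ leaves.

*Survival in form (2).* Each CG cut reads $\alpha^Tx\le\beta(G)$, where $\alpha$ does not depend on $G$. The function $\beta$ is the floor of a fixed nonnegative combination of earlier right-hand sides. So all the functions $-\beta$ are gates of one monotone real circuit with at most $(m+W)^2$ gates.

By Lemma 5.1, with the stated probability every cut has $\beta(K)\ge\min_\chi\beta(G_\chi)$. The cut is valid for each $G_\chi$, so this minimum is at least $\alpha^Tx^\rho$ for every $\rho$.

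*Survival in form (3).* For both kinds of cut, the new constant term depends only on earlier constant terms. The new coefficient of a variable depends only on those terms and on earlier coefficients of the same variable. In form (3), the bit $G_e$ occurs only in the column of $t_e$. Hence, at $t=1$, each cut reads
$$\alpha^Tx+\sum_e\omega_eG_e\le\beta,$$
with $\alpha,\omega,\beta$ independent of $G$.

Let $\psi(G)=\sum_e\max\{\omega_e,0\}G_e$. The subgraph of $G_\chi$ formed by its edges with $\omega_e>0$ is $q$-colorable. Therefore $\alpha^Tx^\rho+\psi(G_\chi)\le\beta$ for all $\chi$ and $\rho$.

A monotone real circuit with at most $mW$ gates computes the functions $\psi$ for all the cuts. By Lemma 5.1, with the stated probability every cut satisfies
$$
\alpha^Tx^\rho+\sum_e\omega_eK_e\le\alpha^Tx^\rho+\psi(K)\le\beta
$$
for every $\rho$. ∎

A tag does not help CG lists in form (2). Their right-hand sides are nondecreasing in the tag, so the cuts are no stronger than they would be with a tag of zero.

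## 6 Learning GMI cuts with unlimited precision

Corollary 3.5 restricts the bit length of the multipliers. Without that restriction, the policy need not be efficient.

**Theorem 6.1.** *Consider a right-hand-side or tagged family. Assign to each instance, by any rule whatsoever, a sequence of split cuts $(g_k,z_k)$ of total encoding length at most $S$, where $S\ge L$. Then one list of $\mathrm{poly}(S)$ GMI cuts produces the same polytope as the assigned cuts on every instance.*

*Proof.* By Lemma 3.2, we can append the bits $p_0,\dots,p_{L-1}$ of the instance. Let $v=\sum_i2^ip_i$.

In Lemma 3.1(c), replacing the multiplier $1/4$ by $\Lambda/(\Lambda+1)-1/2$ yields $\Lambda^pr$, for any integer $\Lambda\ge2$. Starting from a copy of $\mathbf 1$ and using $\Lambda=2^{2^i}$ with each $p_i$, we append the constant row $2^v$.

Let $F(v)$ be any one bit of the assigned cuts, with $F(v)=0$ if $v$ encodes no instance. Put
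$$\theta=2^{-2^L}+\sum_{w=0}^{2^L-1}F(w)2^{-w}.$$
The number $\theta2^v$ is not an integer, and its floor has parity $F(v)$. The multiplier $\theta$ on the row $2^v$ appends this floor. Two uses of Lemma 3.1(d) then append $F(v)$.

All $S$ bits are now available as constant rows, and the proof of Theorem 3.4 applies. ∎

In particular, one short list matches the best cuts of a given encoding length on all instances at once. Unlimited precision also allows overfitting, and two cuts are enough for that.

**Theorem 6.2.** *For every odd $n\ge5$, there is a right-hand-side family of $2^n$ binary programs, with $n$ variables, $O(n)$ rows, and entries of magnitude at most $n$, that has the following property. For every subset $X$ of the family, some list of two GMI cuts with multipliers in $[-1,1]$ gives tree size $1$ on $X$ and at least $2^{(n-1)/2}$ outside $X$. Hence the tree-size functions of such lists have pseudo-dimension at least $2^n$.*

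*Proof.* Let $r=n-2\sum_jx_j$. Each instance has objective $0$, the standard rows, the rows $r$ and $-r$, and constant rows $p_0,\dots,p_{n-1}\in\{0,1\}$. Index it by $v=\sum_i2^ip_i$. Its polytope is that of Jeroslow [18], on which variable branching needs at least $2^{(n-1)/2}$ nodes.

Fix a transcendental number $\xi>2^n$, and let $\sigma>\xi$. The first cut uses multiplier $-1$ on $r$, $2^i/\sigma$ on $p_i$, and $1-\xi/\sigma$ on $\mathbf 1$. Then $f_0=1-(\xi-v)/\sigma$. As in Lemma 3.1(c), the cut is $t_vr$, where
$$t_v=\frac{\sigma}{\xi-v}-1 .$$

The second cut uses multiplier $1$ on this new row. On the polytope, $r=0$ and $\sum_jx_j=n/2$. So the second cut takes the constant value $\Psi(t_v)$ there, where
$$
\Psi(t)=\frac n2\min\left\{\{2t\},\ \frac{\{nt\}}{1-\{nt\}}\bigl(1-\{2t\}\bigr)\right\}-\{nt\}
$$
and $\{\cdot\}$ denotes the fractional part. The function $\Psi$ has period $1$ and is continuous wherever $nt\notin\mathbb Z$. Moreover,
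$$\Psi(1/2)=-1/2,\qquad \Psi(1/4)\ge(n-3)/12>0.$$

Since $\xi$ is transcendental, the numbers $1/(\xi-v)$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the vectors $(t_v)_v$ are therefore dense modulo $1$ as $\sigma$ ranges over $(\xi,\infty)$.

Choose $\sigma$ so that, modulo $1$, $t_v$ is close to $1/2$ for $v\in X$ and close to $1/4$ otherwise. The two cuts then empty the polytope on $X$ and leave it unchanged elsewhere. ∎

Consider the uniform distribution on this family and any training set of at most $2^{n-1}$ instances. Some pair of cuts solves every training instance at the root, yet leaves an exponential tree with probability at least $1/2$.

## 7 Conclusions and future research

We compared fixed lists of cuts with policies that inspect the instance. GMI lists match every efficient split-cut policy whenever the varying data appear in the right-hand side. On binary programs they match tree search as well. CG lists can be exponentially weaker. The choice of cut family therefore determines what a fixed list can achieve, even with unlimited training data.

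These are results about expressiveness. The polynomials are large, most of the cuts we construct are redundant inequalities that carry intermediate values, and Corollary 3.5 gives no efficient training procedure.

Several questions remain. How much of this power survives if redundant cuts are discarded at once? What can a constant number of waves of cuts do with bounded precision? Can gradient-based training find lists that make use of switching?

## References

1. M.-F. Balcan, S. Prasad, T. Sandholm, E. Vitercik. Sample complexity of tree search configuration: Cutting planes and beyond. *NeurIPS*, 2021.
2. M.-F. Balcan, S. Prasad, T. Sandholm, E. Vitercik. Improved sample complexity bounds for branch-and-cut. *CP*, 2022.
3. M.-F. Balcan, S. Prasad, T. Sandholm, E. Vitercik. Structural analysis of branch-and-cut and the learnability of Gomory mixed integer cuts. *NeurIPS*, 2022.
4. A. Basu, M. Conforti, M. Di Summa, H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023.
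5. B. Becu, S. Dey, F. Qiu, Á. Xavier. Approximating the Gomory mixed-integer cut closure using historical data. Preprint, 2024.
6. A. Bhardwaj, V. Narayanan. Split cuts in fixed integer dimensions. arXiv:2611.02169.
7. C. Blair, R. Jeroslow. The value function of an integer program. *Mathematical Programming*, 1982.
8. S. Buss, P. Clote. Cutting planes, connectivity, and threshold logic. *Archive for Mathematical Logic*, 1996.
9. D. Chételat, A. Lodi. Continuous cutting plane algorithms in integer programming. *Operations Research Letters*, 2023.
10. H. Cheng, A. Basu. Generalization guarantees for learning branch-and-cut policies in integer programming. arXiv:2505.11636.
11. H. Cheng, A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249.
12. H. Cheng, S. Khalife, B. Fiedorowicz, A. Basu. Sample complexity of algorithm selection using neural networks and its applications to branch-and-cut. *NeurIPS*, 2024.
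13. W. Cook, C. Coullard, G. Turán. On the complexity of cutting-plane proofs. *Discrete Applied Mathematics*, 1987.
14. S. Dash. Exponential lower bounds on the lengths of some classes of branch-and-cut proofs. *Mathematics of Operations Research*, 2005.
15. J. Edmonds. Paths, trees, and flowers. *Canadian Journal of Mathematics*, 1965.
16. R. Gomory. An algorithm for the mixed integer problem. RAND report RM-2597, 1960.
17. A. Haken, S. Cook. An exponential lower bound for the size of monotone real circuits. *Journal of Computer and System Sciences*, 1999.
18. R. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming*, 1974.
19. S. Jukna. Combinatorics of monotone computations. *Combinatorica*, 1999.
20. S. Khalife, A. Lodi. How hard is learning to cut? Trade-offs and sample complexity. arXiv:2506.00252.
21. G. Nemhauser, L. Wolsey. A recursive procedure to generate all cuts for 0–1 mixed integer programs. *Mathematical Programming*, 1990.
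22. P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 1997.
23. D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.
24. H. Siegelmann, E. Sontag. Analog computation via neural networks. *Theoretical Computer Science*, 1994.
25. D. Sokolov. Random $(\log n)$-CNF are hard for cutting planes (again). *STOC*, 2024.
26. Y. Tang, S. Agrawal, Y. Faenza. Reinforcement learning for integer programming: Learning to cut. *ICML*, 2020.
27. L. Wolsey. The $b$-hull of an integer program. *Discrete Applied Mathematics*, 1981.

## A Omitted proof from Section 3

*Proof of Lemma 3.3.* Fix an instance and one pair $(g,z)=(g_k,z_k)$. Suppose the plan rows so far define $P_{k-1}$. We extend the plan so that its rows define $P_k$.

**Chords.** Apply Farkas' lemma to each side of the split, using only the original rows and $g_1,\dots,g_{k-1}$. This gives $s_1,s_2\ge0$, of $\mathrm{poly}(S)$ bits, such that $g+s_1z$ and $g+s_2(1-z)$ are nonnegative on $P_{k-1}$. Thus $g\ge\varphi(z)$ on $P_{k-1}$, where
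$$\varphi(t)=\max\{-s_1t,\,-s_2(1-t)\}.$$
This function is convex and vanishes at $0$ and $1$. It is affine on each side of some point $f\in[0,1]$.

Choose $J=\mathrm{poly}(S)$, with $J\ge1$, so that $\max\{s_1,s_2\}2^{-J}\le\eta/2$ for all instances and all $k$. Let
$$[0,1]=I_0\supset I_1\supset\dots\supset I_J$$
be closed dyadic intervals containing $f$, where $I_j$ has length $2^{-j}$. Let $C_j$ be the affine function that agrees with $\varphi$ at the endpoints of $I_j$. Define
$$h_j=g+\eta/2-C_j(z).$$
These rows have three properties.

- Every $h_j$ is nonnegative on $P_k$. Indeed, by convexity, $C_j\le\varphi$ outside $I_j$ and $C_j\le0$ on $I_j$.
- The row $h_J$ is nonnegative on $P_{k-1}$, because $C_J\le\varphi+\eta/2$ everywhere.
- We have $h_0=g+\eta/2$, because $C_0=0$.

**Doubling the interval.** Take $j=J-1,\dots,0$ in turn, and assume that $h_{j+1}$ is implied by the plan rows so far. We claim that there are a positive rational multiple $G$ of $h_j$ and an integral row $y$ such that $G+y$ and $G+1-y$ are both implied.

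Write $I_j=[i2^{-j},(i+1)2^{-j}]$. Let $\gamma\ge0$ be the value of $C_j-\varphi$ at the midpoint of $I_j$. If $\gamma=0$, then $h_j=h_{j+1}$, and we take $G=h_j$ and $y=0$.

Otherwise let $y=2^jz-i$. The chords of $\varphi$ over the two halves of $I_j$, evaluated at $z$, are
$$C_j(z)-2\gamma y\qquad\text{and}\qquad C_j(z)-2\gamma(1-y).$$
One of them is $C_{j+1}(z)$. The other is an affine piece of $\varphi$, since $f\in I_{j+1}$. So both $h_j+2\gamma y$ and $h_j+2\gamma(1-y)$ are implied. Taking $G=h_j/(2\gamma)$ proves the claim.

**Four plan steps.** Let $d$ be a positive integer of $\mathrm{poly}(S)$ bits such that $dG$ is integral. Fix $D=2^{\mathrm{poly}(S)}$ with $d/D\le\eta/2$ for all instances, all $k$, and all $j$. Obtain $H$ by rounding up every coefficient of the affine function $DG$. Then $H\ge DG$ whenever $x\ge0$, and $\|H-DG\|<1$. Append:

1. $H+Dy$, which is implied, by a rounding step;
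2. $H+D(1-y)$, which is implied, by a rounding step;
3. $H$, by a splitting step;
4. $dG$, by a rounding step with weight $d/D$ on $H$.

Now $h_j$ is implied, so the induction continues. After $j=0$, append $g$ by a rounding step. This is allowed because $\|h_0-g\|=\eta/2$.

**Conclusion.** All $4J+1$ new rows are nonnegative on $P_k$, and one of them is $g$. Hence the plan rows define $P_k$. The pattern of step types does not depend on the instance.

Each new row is computed from $g,z,s_1,s_2,J,D$ alone, so bit lengths do not compound from one stage to the next. Every plan row therefore has $\mathrm{poly}(S)$ bits. The weights of the rounding steps are then found by linear programming in polynomial time. ∎

## B Omitted proof from Section 5

*Proof of Lemma 5.1.* We may assume $\Gamma2^{-s}\le1/2$. Write $\psi(\chi)$ for $\psi(G_\chi)$. We maintain sets of *surviving* cliques and colorings, which initially contain all of them. For a gate or input $\psi$, define fences as follows.

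- A *fence for $K$* is a set $U\subseteq K$ such that every surviving $\chi$ with $\psi(\chi)<\psi(K)$ repeats a color on $U$. It is *short* if $|U|\le2s$.
- A *fence for $\chi$* is a partition $\Pi$ of $V$ into $\chi$-monochromatic classes such that every surviving $K$ with $\psi(K)>\psi(\chi)$ has two vertices in one class. Its *rank* is $|V|$ minus the number of classes. It is *short* if its rank is at most $s$.

Discarding cliques or colorings preserves fences. We keep the invariant that every survivor has a short fence at every input and at every gate processed so far.

**Inputs.** At a constant input, the empty set and the partition into singletons are fences. At the input $G_{uv}$, use $\{u,v\}$ for a clique containing both vertices, and merge $u$ with $v$ for a coloring with $\chi(u)=\chi(v)$. The trivial fences work in all other cases.

**Gates.** At a new gate $\psi$, the inequality $\psi(K)>\psi(\chi)$ forces the same inequality at one of its inputs. Taking unions of sets and joins of partitions therefore gives:

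- for each surviving $K$, a fence with at most $4s$ vertices, and hence at most $8s^2$ pairs;
- for each surviving $\chi$, a fence of rank at most $2s$, and hence at most $\binom{2s+1}2\le3s^2$ pairs within classes.

Fix these fences. We now bound the fraction of survivors that have no short fence at $\psi$.

**Cliques with no short fence.** Build a tree of vertex sets with root $\emptyset$. At a node $U$, let $\chi_U$ minimize $\psi$ among the surviving colorings that are injective on $U$. If there is no such coloring, $U$ has no children. Otherwise its children are the sets $U\cup e$, where $e$ is a pair within a class of the fence of $\chi_U$. Such a pair is monochromatic under $\chi_U$, so $e\not\subseteq U$. A node at depth $j$ thus has between $j$ and $2j$ vertices.

Suppose a surviving $K$ has no short fence and contains a node $U$ of depth less than $s$. Then $U$ is not a fence for $K$. So $\chi_U$ exists and $\psi(\chi_U)<\psi(K)$, and therefore $K$ contains a child of $U$.

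It follows that $K$ contains a node of depth $s$. The fraction of such cliques is at most
$$(3s^2)^s\left(\frac{2q+1}{|V|}\right)^s=2^{-s}.$$

**Colorings with no short fence.** Build a tree of partitions whose root is the partition into singletons. At a node $\Pi$, let $K_\Pi$ maximize $\psi$ among the surviving cliques with no two vertices in one class. If there is no such clique, $\Pi$ has no children. Otherwise each pair in the fence of $K_\Pi$ gives a child, obtained by merging the classes of its two vertices. This raises the rank by exactly one.

Suppose a surviving $\chi$ has no short fence and is constant on the classes of a node $\Pi$ of depth less than $s$. Then $\Pi$ is not a fence for $\chi$. So $K_\Pi$ exists and $\psi(K_\Pi)>\psi(\chi)$, and therefore $\chi$ is constant on the classes of a child of $\Pi$.

A uniformly random coloring is constant on the classes of a given partition of rank $s$ with probability $q^{-s}$. The fraction of colorings with no short fence is thus at most $(8s^2/q)^s=2^{-s}$.

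**Conclusion.** Discarding both sets restores the invariant. After all gates are processed, at most a $\Gamma2^{-s}$ fraction of the cliques, and of the colorings, has been discarded.

Let $K$ be a surviving clique, and let $U$ be a short fence for it at a gate $\psi$. A random coloring repeats a color on $U$ with probability at most $2s^2/q=1/8$. At least half of all colorings survive, so some surviving $\chi$ is injective on $U$. By the definition of a fence, $\psi(\chi)\ge\psi(K)$. ∎
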